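# One plot for all: Detection limits for regression checks with Gaussian regressors and an arbitrary set of directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study checks of a linear regression on $q$ standard Gaussian regressors, with bounded coefficient norm and error variance. The alternative is a bounded single-index departure whose direction lies in an arbitrary set $B$. For every $q$, every $B$ and every link function, we express the minimax sample size through a covering functional of $B$. The bounds match up to constants depending only on the error probabilities when the link has no quadratic Hermite component. Otherwise they match up to a logarithm that cannot be removed. The upper bound is attained by one-regressor checks along random directions with a Bonferroni correction. An omnibus version needs no knowledge of the link and pays a factor depending only on its shape. For a link with a quadratic component, knowing the signs of the index coefficients reduces the cost of the dimension from $q$ to $(q\log q)^{2/3}$. Also knowing their ranking reduces it to $(\log q\,\log\log q)^{2/3}$. The main tool is a dimension-free inequality for the inner product of two independent copies of a random vector.

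Keywords: Dimensionality, Minimax testing, Qualitative information, Single-index alternatives.

AMS classification: Primary 62G10; Secondary 62C20, 60E15.

## 1 Introduction

Omnibus checks of a regression model lose power quickly as regressors are added, see Guerre and Lavergne (2002). A popular remedy is to look at one linear index at a time. Bierens (1982), Zhu and Li (1998) and Escanciano (2006) integrate a one-dimensional statistic over directions. Lavergne and Patilea (2008) search for a favorable direction, and Cuesta-Albertos et al. (2019) draw a few directions at random and correct for multiplicity. Lavergne and Patilea (2006) integrate a kernel statistic over a set $B$ of directions, and observe that $B$ can encode qualitative knowledge such as the signs of some effects. They seek a check that behaves as in a problem with a single regressor, and their simulations indicate that a smaller $B$ gives more power. Their theory keeps the number of regressors and the form of the departure fixed, which leaves two questions open. How much is a given piece of qualitative information worth? And what is lost by examining the data through one index at a time?

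Detection limits for a hidden direction have mostly been obtained set by set. Sparse directions are treated by Lin, Zhao and Liu (2018) in single-index models and by Berthet and Rigollet (2013) in principal component analysis. For spiked tensors, Montanari, Reichman and Zeitouni (2017) and Perry, Wein and Bandeira (2020) treat spherical, binary or sparse directions. Montanari and Richard (2016) study estimation of a nonnegative principal component. General sets have been considered for a shift in a Gaussian mean, by Addario-Berry et al. (2010) for combinatorial families and by Wei, Wainwright and Guntuboyina (2019) for convex cones. Their upper and lower bounds on the minimax risk do not match for all sets. We know of no earlier result that gives the detection limit for a nonlinear index for every set of directions.

Our goal is to answer both questions when the regressor $X\in\mathbb R^q$ is standard Gaussian. We test

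$$H_0:\ \mathbb E(Y|X)=\theta_0+X'\theta\qquad\text{against}\qquad H_1(B,g):\ \mathbb E(Y|X)=\theta_0+X'\theta+g(X'\beta),\quad\beta\in B, \tag{1.1}$$

where $B$ is any nonempty subset of $\mathbb S^q=\{u\in\mathbb R^q:\|u\|=1\}$. The link $g$ is bounded and orthogonal to affine functions. The coefficient norm and the error variance are bounded, and $q$ may exceed the sample size. Write $g=\sum_{j\ge2}c_jh_j$ in the orthonormal Hermite basis and let $\xi(t)=\sum_{j\ge2}c_j^2t^j$. The lack of fit visible in the plot of $Y$ against a single index $X'u$ is

$$D_\beta(u)=\mathbb E\left[\mathbb E^2\left(g(X'\beta)\,|\,X'u\right)\right]=\xi\left((u'\beta)^2\right).$$

Suppose directions are drawn from a probability $\nu$ on $\mathbb S^q$. It takes about $1/\nu\{u:|u'\beta|\ge t\}$ draws to meet a plot with lack of fit at least $\xi(t^2)$, and a Bonferroni correction costs the logarithm of that number. This leads to the sample size

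$$\Gamma(B,g)=\inf_\nu\ \sup_{\beta\in B}\ \inf_{0<t\le1}\ \frac{1+\log\left(1/\nu\{u:|u'\beta|\ge t\}\right)}{\xi(t^2)}. \tag{1.2}$$

One might expect to do much better by pooling weak evidence from many plots. Our main result is that the sample size $n^*(B,g)$ needed by the best of all tests satisfies

$$\frac{c\,\Gamma(B,g)}{\log\left(2+c_2^2\,\Gamma(B,g)\right)}\ \le\ n^*(B,g)\ \le\ C\,\Gamma(B,g), \tag{1.3}$$

where $c$ and $C$ do not depend on $q$, $B$ or $g$. Pooling thus gains at most a logarithm, and only through the quadratic component of the link. The formula is in the spirit of Talagrand's (1987) majorizing measure theorem, which says that suitably organized union bounds are sharp for Gaussian suprema. We deduce from it the value of sign and ranking restrictions, and we identify the sets $B$ for which the number of regressors has no cost.

Section 2.1 states the inequality behind the lower bound. Section 2.2 defines the test, and Section 2.3 gives the minimax results. Section 3.1 evaluates several kinds of qualitative information, and Section 3.2 discusses implementation and scope. All proofs are in the Appendix.

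## 2 Methods and results

### 2.1 The one-plot principle

Suppose the direction $\beta$ is random, and let $\tilde\beta$ be an independent copy. What one plot can reveal is governed by the squared projections $(u'\beta)^2$. What an arbitrary test can reveal is bounded in terms of the inner product $\beta'\tilde\beta$, by the second moment method, see Ingster and Suslina (2003). The next theorem passes from the former to the latter.

**Theorem 2.1** *Let $\beta$ and $\tilde\beta$ be i.i.d. random vectors in the unit ball of $\mathbb R^q$. Let $\Phi(t)=\sum_{j\ge2}b_jt^j$, with $b_j\ge0$ and $\Phi(1)<\infty$. If*

$$\sup_{u\in\mathbb S^q}\ \mathbb E\exp\left\{\Phi\left((u'\beta)^2\right)\right\}\le4, \tag{2.4}$$

*then, for a universal constant $C_0$,*

$$\mathbb E\exp\left\{\frac{\Phi(|\beta'\tilde\beta|)}{C_0\log(2+b_2)}\right\}\le2. \tag{2.5}$$

Taking $u=\tilde\beta$ in (2.4) only controls $\Phi((\beta'\tilde\beta)^2)$. The content of the theorem is that the square can be removed. This fails if $\Phi$ has a linear term. For $\beta$ uniform on $\mathbb S^q$ and $\Phi(t)=cqt$ with $c$ small, (2.4) holds, but $\Phi(|\beta'\tilde\beta|)$ is of order $\sqrt q$. In a check of linearity the linear term belongs to the null model, so this case does not arise.

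The proof reveals each vector in stages, solving a rate-distortion problem at each stage. The optimality conditions we use are classical, see Berger (1971) and Lindsay (1983). Decompositions of a measure at a small cost in information appear in Eldan (2020) and El Alaoui and Montanari (2022), and Liu (2025) uses rate-distortion functions across scales to bound suprema of processes. The step we believe to be new is the recursion of Lemma A.2, which follows two dependent vectors through all scales.

### 2.2 The test

We observe independent copies $(Y_i,X_i')'$, $i=1,\ldots,n$, of $(Y,X')'$. An error probability $\alpha\in(0,1/2)$ is fixed throughout.

**Assumption D** *(a) $X\sim N(0,I_q)$. (b) $Y=\theta_0+X'\theta+\delta(X)+\varepsilon$, where $\theta_0^2+\|\theta\|^2\le1$, $\mathbb E(\varepsilon|X)=0$ and $\mathbb E(\varepsilon^2|X)\le1$. (c) $|\delta|\le1$ and $\mathbb E[(1,X')\delta(X)]=0$.*

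**Assumption G** *For $Z\sim N(0,1)$, the link satisfies $|g|\le1$, $\mathbb Eg(Z)=\mathbb E[Zg(Z)]=0$ and $\mathbb Eg^2(Z)>0$.*

The hypothesis $H_0$ consists of all laws satisfying Assumption D with $\delta=0$. The alternative $H_1(B,g)$ consists of those with $\delta(X)=g(X'\beta)$ for some $\beta\in B$. Errors may be heteroscedastic, and no sparsity is assumed.

The *order* of $g$ is the smallest $k$ with $c_k\ne0$. Let $\gamma_j(B)$ be the quantity (1.2) with $\xi(t^2)$ replaced by $t^{2j}$. It depends on the geometry of $B$ and not on the link, and it is nondecreasing in $j$. If $g$ has order $k$, then

$$\gamma_k(B)/\xi(1)\ \le\ \Gamma(B,g)\ \le\ \gamma_k(B)/c_k^2. \tag{2.6}$$

For each $j\ge2$, choose a probability $\nu_j$ that attains $\gamma_j(B)$ within a factor two. With $\sigma$ the uniform law on $\mathbb S^q$, draw directions $u_1,u_2,\ldots$, independently of each other and of the data, from

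$$\nu=\frac12\,\sigma+\sum_{j\ge2}\frac{\nu_j}{j(j+1)}.$$

Let $m_{jl}=\lceil8\log(j(l+1)/\alpha)\rceil$. For each of the finitely many pairs $(j,l)$ with $j\ge2$, $l\ge1$ and $m_{jl}\le n$, form $m_{jl}$ disjoint blocks of $\lfloor n/m_{jl}\rfloor$ observations. Let $T_{jl}$ be a median of the block averages of $Y_ih_j(X_i'u_l)$. This is the median-of-means estimator of Nemirovsky and Yudin (1983), applied to the plot of $Y$ against $X'u_l$. The test is

$$\text{Reject }H_0\quad\text{if}\quad|T_{jl}|>14\sqrt{j\,m_{jl}/n}\quad\text{for some }(j,l). \tag{2.7}$$

We then say that the direction $u_l$ is flagged.

### 2.3 Minimax analysis

Let $n^*(B,g)$ be the smallest $n$ for which some test has level $\alpha$ on $H_0$ and power at least $1-\alpha$ on all of $H_1(B,g)$. The test may be randomized and may depend on $B$ and $g$.

**Theorem 2.2** *Under Assumptions D and G, the bounds (1.3) hold for every $q$, every nonempty $B\subset\mathbb S^q$ and every $g$, with $c,C>0$ depending only on $\alpha$. In particular, $n^*(B,g)\asymp\Gamma(B,g)$ when $c_2=0$.*

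*The upper bound is attained by a Bonferroni combination of tests that each use only $Y$ and one index $X'u$. If $\Gamma(B,g)\,\mathbb Eg^4(Z)\le1$, the lower bound holds even when $\varepsilon$ is known to be standard normal and independent of $X$.*

The last condition covers local alternatives, since it holds for $\rho g$ when $\rho$ is small enough. Taking $\nu$ uniform on a net of the sphere gives $c_2^2\Gamma(B,g)\le\gamma_2(B)\le Cq$. The logarithm in (1.3) is therefore at most of order $\log(2q)$. It cannot be dispensed with.

**Proposition 2.3** *Let Assumptions D and G hold, with $g$ fixed and $c_2\ne0$. Along a sequence $q\to\infty$, there are sets $B\subset\mathbb S^q$ with $\Gamma(B,g)\asymp q$ and $n^*(B,g)\asymp q/\log q$.*

The test in Theorem 2.2 uses the link. The test (2.7) does not, and it remains consistent if the information in $B$ is wrong or the departure is not single-index.

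**Theorem 2.4** *Under Assumption D, the test (2.7) has the following properties.*

*(i) With probability at least $1-\alpha$, $\mathbb E(Y|X'u)$ is nonlinear for every flagged direction $u$. In particular, the test has level $\alpha$ for all $n$ and $q$.*

*(ii) If $g$ satisfies Assumption G, the power is at least $1-\alpha$ on $H_1(B,g)$ as soon as $nc_j^2\ge C\,(j\log j)\,\gamma_j(B)$ for some $j\ge2$. Here $C$ depends only on $\alpha$.*

*(iii) Fix $q$ and a function $\delta_0$ satisfying D(c) that is not almost surely zero. The power against $\delta=r_n\delta_0$ tends to one if $|r_n|\le1$ and $nr_n^2\to\infty$.*

By (2.6), not knowing a link of order $k$ multiplies the upper bound in (1.3) by at most a constant times $(k\log k)\,\xi(1)/c_k^2$. This factor is free of $q$, of $B$ and of the amplitude of $g$. Over a class of unknown links we obtain the exact order for every set of directions.

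**Corollary 2.5** *For each $k\ge3$ there is $\rho_k>0$ such that the following holds under Assumption D for $0<\rho\le\rho_k$. Take as alternative the union of $H_1(B,g)$ over all $g$ satisfying Assumption G with $c_2^2+\cdots+c_k^2\ge\rho^2$. The minimax sample size is of order $\gamma_k(B)/\rho^2$, with constants depending only on $k$ and $\alpha$, and the test (2.7) attains it.*

## 3 Applications

### 3.1 The value of qualitative information

We first determine when a check can perform as with one regressor, uniformly over the directions allowed.

**Corollary 3.1** *Under Assumptions D and G, fix $g$ and consider nonempty sets $B_q\subset\mathbb S^q$. Then $\sup_qn^*(B_q,g)<\infty$ if and only if there are $a>0$ and subspaces $E_q\subset\mathbb R^q$ of bounded dimension such that every $\beta\in B_q$ has a projection on $E_q$ of norm at least $a$.*

Sign and ranking restrictions do not meet this condition, but they do change the order of the sample size. For these sets we also close the logarithmic gap for links of order two.

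**Theorem 3.2** *Under Assumptions D and G, let $g$ have order $k\ge2$, and let $0<\rho\le1$ and $q\ge16$. Both $\gamma_k(B)$ and $\rho^2n^*(B,\rho g)$ have the following orders, with constants depending only on $g$ and $\alpha$.*

| | Restriction defining $B$ | Order |
|---|---|---|
| (i) | none | $q$ |
| (ii) | $u_0'\beta\ge a$, for given $u_0\in\mathbb S^q$ and $0<a\le1$ | $\min(q,\,a^{-2k})$ |
| (iii) | $\beta_i\ge0$ for all $i>r$, where $0\le r\le q$ | $r+(q\log q)^{k/(k+1)}$ |
| (iv) | $\beta_1\ge\beta_2\ge\cdots\ge\beta_q\ge0$ | $(\log q\,\log\log q)^{k/(k+1)}$ |

Consider a fixed link of order two. Without restrictions, it can be detected only if $q$ is at most of order $n$. With all signs known, $q$ can be of order $n^{3/2}/\log n$. Knowing half of the signs changes the worst-case sample size by a constant factor only.

The choice of $\nu$ matters. With all signs known, our measure puts half of its mass on the normalized sum of the regressors and the rest on sparse directions. The uniform law on $B$ is a poor choice in (1.2). It gives mass at most $2e^{-qt^2/2}$ to the directions whose first coordinate exceeds $t$, so it yields no better than $q/2$ in place of $\gamma_k(B)$.

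### 3.2 Practical considerations

The guarantee of Theorem 2.4(ii) uses only the first $Cj^2\exp(3\gamma_j(B))$ directions. For fixed $j$, this is $q^{o(1)}$ plots under a ranking restriction, but exponentially many without restrictions. We make no general claim of computational efficiency, and Damian et al. (2024) give evidence that fast procedures can need larger samples. The known Gaussian design is used in both bounds, and we do not treat other designs.

The argument also applies to a spiked tensor $\sqrt\lambda\,\beta^{\otimes k}+W$, where $W$ has independent standard normal entries and $\beta\in B$. The contraction with $u^{\otimes k}$ is $N(\sqrt\lambda(u'\beta)^k,1)$, so a Bonferroni test along random directions succeeds when $\lambda\ge C\gamma_k(B)$. The second moment of the likelihood ratio is $\mathbb E\exp\{\lambda(\beta'\tilde\beta)^k\}$, to which Lemma A.3 and Theorem 2.1 apply with $\xi(t)=t^k$. For every $k\ge3$ and every $B$, the detection threshold is thus $\lambda\asymp\gamma_k(B)$, with constants depending only on $\alpha$.

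## Appendix

Constants $c$ and $C$ may change from line to line. We write $K(Q,P)$ for the Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information. We use the entropy inequality

$$\mathbb E_Qf\le K(Q,P)+\log\mathbb E_Pe^f, \tag{A.1}$$

and Mehler's formula $\mathbb E[h_j(X'\beta)|X'u]=(u'\beta)^jh_j(X'u)$ for unit vectors. The latter gives the expression of $D_\beta(u)$, as well as $\mathbb E[g(X'\beta)g(X'u)]=\xi(u'\beta)$. We begin with two lemmas that lead to Theorem 2.1.

**Lemma A.1** *Let $\beta$ take finitely many values in the unit ball, and let $\tau>0$. One can define, jointly with $\beta$, a vector $A$ with finitely many values such that $\mathbb E(\beta|A)=A$,*

$$\mathbb E\left[e^{v'(\beta-A)}\,\middle|\,A\right]\le e^{\|v\|^2/(4\tau)}\ \text{ for all }v,\qquad\text{and}\qquad I(\beta;A)\le\tau\,\mathbb E\|A-\mathbb E\beta\|^2 .$$

**Proof.** Let $\kappa(x,a)=\exp(-\tau\|x-a\|^2)$. For a probability $\pi$ on the unit ball, let $z_\pi(x)=\int\kappa(x,a)\,d\pi(a)$. By compactness and Carathéodory's theorem, $\mathbb E\log z_\pi(\beta)$ has a finitely supported maximizer $\pi$. Write $z=z_\pi$. Differentiating toward a point mass at $b$ gives

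$$\Psi(b):=\mathbb E\left[\kappa(\beta,b)/z(\beta)\right]\le1$$

for $b$ in the ball. This extends to all $b$, since projecting $b$ on the ball does not decrease $\kappa(\beta,b)$. As $\int\Psi\,d\pi=1$, we have $\Psi=1$ on the support of $\pi$.

Set $\mathbb P(A=a|\beta=x)=\pi(a)\kappa(x,a)/z(x)$. Then $A$ has law $\pi$, and the law of $\beta$ given $A=a$ has density $\kappa(\cdot,a)/z$ with respect to the law of $\beta$. Hence

$$\mathbb E\left[\exp\left\{v'(\beta-a)-\frac{\|v\|^2}{4\tau}\right\}\,\middle|\,A=a\right]=\Psi\left(a+\frac v{2\tau}\right)\le1 .$$

Equality holds at $v=0$, so the gradient vanishes there and $\mathbb E(\beta|A)=A$. Comparing $\pi$ with the point mass at $\mathbb E\beta$ gives $\mathbb E\log z(\beta)\ge-\tau\mathbb E\|\beta-\mathbb E\beta\|^2$. Therefore

$$I(\beta;A)=-\tau\,\mathbb E\|\beta-A\|^2-\mathbb E\log z(\beta)\le\tau\,\mathbb E\|A-\mathbb E\beta\|^2 .\qquad\blacksquare$$

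**Lemma A.2** *Let $\beta$ and $\tilde\beta$ take finitely many values in the unit ball, with $I(\beta;\tilde\beta)\le L$ for some $L\ge1$. Let $p\in\{2,3\}$ and $\Phi=F^p$, where $F:[-1,1]\to[0,\infty)$ is continuous, convex and nondecreasing. Assume that*

$$\Phi\left(\mathbb E\|\mathbb E(\beta|S)\|^2\right)\le L+I(\beta;S) \tag{A.2}$$

*for every finitely valued $S$ defined jointly with $\beta$, and that the same holds for $\tilde\beta$. Then, for a universal $C$,*

$$\Phi(\mathbb E\beta'\tilde\beta)\le CL\quad\text{if }p=3,\qquad\qquad\Phi(\mathbb E\beta'\tilde\beta)\le CL\log(2+\Phi(1))\quad\text{if }p=2 .$$

**Proof.** *Step 1: two martingales.* Let $\tau_i=2^{i-1}$ for $i\ge0$, $A_0=\mathbb E\beta$, and $S_i=(A_0,\ldots,A_i)$. For $i\ge1$, apply Lemma A.1 with $\tau_i$ to the law of $\beta$ given $S_{i-1}$. Draw $A_i$ accordingly from $(\beta,S_{i-1})$, using fresh randomness. Then $A_i=\mathbb E(\beta|S_i)$ and, with $\Delta_i=A_i-A_{i-1}$,

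$$\mathbb E\left[e^{v'(\beta-A_i)}\,\middle|\,S_i\right]\le e^{\|v\|^2/(4\tau_i)},\qquad I(\beta;A_i|S_{i-1})\le\tau_i\,\mathbb E\|\Delta_i\|^2 . \tag{A.3}$$

The first bound also holds for $i=0$, by Hoeffding's lemma. It implies $\mathbb E\|\beta-A_i\|^2\le q/(2\tau_i)\to0$.

Construct $\tilde A_i$, $\tilde S_i$ and $\tilde\Delta_i$ from $\tilde\beta$ in the same way, with independent randomness. Then $S_i,\beta,\tilde\beta,\tilde S_i$ form a Markov chain. Put

$$\ell_i=I(A_i;\tilde\beta|S_{i-1}),\qquad\tilde\ell_i=I(\tilde A_i;\beta|\tilde S_{i-1}),\qquad M_i=\ell_i+\tilde\ell_i .$$

The chain rule and the data processing inequality give $\sum_iM_i\le2L$. Finally, define

$$t_i=\mathbb EA_i'\tilde A_i,\qquad V_i=\tfrac12\,\mathbb E\left(\|A_i\|^2+\|\tilde A_i\|^2\right),\qquad G_i=V_i-t_{i-1},\qquad J_i=\tau_iG_i .$$

Then $t_i\le V_i\le1$, the sequence $V_i$ is nondecreasing, and $t_i\to\mathbb E\beta'\tilde\beta$. By orthogonality of martingale increments,

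$$2G_i=\mathbb E\|\Delta_i\|^2+\mathbb E\|\tilde\Delta_i\|^2+\mathbb E\|A_{i-1}-\tilde A_{i-1}\|^2 . \tag{A.4}$$

*Step 2: the increments of $t_i$.* By (A.3) and Jensen's inequality, $\mathbb E[e^{v'\Delta_i}|S_{i-1}]\le e^{\|v\|^2/(4\tau_{i-1})}$. Let $w_i=\mathbb E(\Delta_i|S_{i-1},\tilde\beta)$. Apply (A.1) to the laws of $A_i$ given $(S_{i-1},\tilde\beta)$ and given $S_{i-1}$, with $f=v'\Delta_i$ and $v=2\tau_{i-1}w_i$. Taking expectations gives

$$\mathbb E\|w_i\|^2\le\ell_i/\tau_{i-1}=2\ell_i/\tau_i .$$

By the Markov property, $w_i$ is also the mean of $\Delta_i$ given $(S_{i-1},\tilde\beta,\tilde S_i)$. The symmetric statements hold for $\tilde w_i=\mathbb E(\tilde\Delta_i|\tilde S_{i-1},\beta)$. Since $\mathbb E\Delta_i'A_{i-1}=\mathbb E\tilde\Delta_i'\tilde A_{i-1}=0$,

$$\begin{aligned}t_i-t_{i-1}&=\mathbb E\Delta_i'(\tilde A_i-A_{i-1})+\mathbb E\tilde\Delta_i'(A_{i-1}-\tilde A_{i-1})\\&=\mathbb Ew_i'(\tilde A_i-A_{i-1})+\mathbb E\tilde w_i'(A_{i-1}-\tilde A_{i-1}).\end{aligned}$$

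By (A.4), both vectors in parentheses have mean squared norm at most $4G_i$. The Cauchy–Schwarz inequality yields

$$t_i-t_{i-1}\le4\sqrt{M_iG_i/\tau_i}\,. \tag{A.5}$$

*Step 3: the information spent.* Since $G_{i+1}\ge G_i-(t_i-t_{i-1})$, (A.5) gives

$$J_{i+1}\ \ge\ 2J_i-8\sqrt{M_iJ_i}\ \ge\ \tfrac32J_i-32M_i . \tag{A.6}$$

Thus $J_i\le2(J_{i+1}-J_i)+64M_i$, and summing gives $\sum_{l\le i}J_l\le3J_i+128L$. By (A.3) and (A.4),

$$I(\beta;S_i)+I(\tilde\beta;\tilde S_i)\le2\sum_{l\le i}J_l .$$

As $\Phi$ is convex, (A.2) implies

$$\Phi(V_0)\le L\qquad\text{and}\qquad\Phi(V_i)\le129L+3J_i\quad\text{for }i\ge1 . \tag{A.7}$$

*Step 4: conclusion.* Let $i_0$ be the first $i\ge1$ with $J_i\ge512L$. For $i<i_0$, (A.7) gives $\Phi(t_i)\le\Phi(V_i)\le1665L$. If $i_0=\infty$, the lemma follows by continuity.

Otherwise, $M_i\le2L$ and the first inequality in (A.6) show by induction that $J_{i+1}\ge\frac32J_i$ for all $i\ge i_0$. For such $i$, the number $\eta_i=4\sqrt{M_i/J_i}$ is at most $1/4$, and (A.5) reads

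$$t_i\le(1-\eta_i)\,t_{i-1}+\eta_iV_i .$$

Hence $F(t_i)\le F(t_{i-1})+\eta_iF(V_i)$. Moreover, $\Phi(V_i)\le\min(4J_i,\Phi(1))$ by (A.7). Summing and using the Cauchy–Schwarz inequality,

$$F(\mathbb E\beta'\tilde\beta)\le(1665L)^{1/p}+4\sqrt{2L}\,\left(\sum_{i\ge i_0}J_i^{-1}\min\left(4J_i,\Phi(1)\right)^{2/p}\right)^{1/2}.$$

Recall that $J_i\ge512L\,(3/2)^{i-i_0}$. For $p=3$, the series is at most $C\sum_{i\ge i_0}J_i^{-1/3}\le CL^{-1/3}$. For $p=2$, it equals $\sum_{i\ge i_0}\min(4,\Phi(1)/J_i)\le C\log(2+\Phi(1))$. Raising to the power $p$ completes the proof. ■

**Proof of Theorem 2.1.** We may assume that the law $\mu$ of $\beta$ has finite support. Indeed, replacing $\beta$ by its conditional mean on a finite partition preserves (2.4) by Jensen's inequality, and (2.5) passes to the limit as the mesh tends to zero.

Let $Q\ll\mu$ have mean $m$, and choose $u\in\mathbb S^q$ with $u'm=\|m\|$. Jensen's inequality, (A.1) and (2.4) give

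$$\Phi(\|m\|^2)\le\mathbb E_Q\Phi\left((u'\beta)^2\right)\le K(Q,\mu)+\log4 . \tag{A.8}$$

Fix $t\in(0,1]$, and suppose that $\{\beta'\tilde\beta\ge t\}$ has probability $e^{-x}>0$. Let $\Pi$ be the law of the pair given this event, with marginals $\Pi_1$ and $\Pi_2$. Then

$$x=K(\Pi,\mu\otimes\mu)=I_\Pi(\beta;\tilde\beta)+K(\Pi_1,\mu)+K(\Pi_2,\mu).$$

Under $\Pi$, the law of $\beta$ given a variable $S$ has average divergence $I_\Pi(\beta;S)+K(\Pi_1,\mu)$ from $\mu$. By (A.8) and the convexity of $\Phi$, condition (A.2) therefore holds under $\Pi$ with $L=x+2$. The same is true for $\tilde\beta$.

A fortiori, (A.2) holds for $\Phi_2(y)=b_2y_+^2$ and for $\Phi_3(y)=\sum_{j\ge3}b_jy_+^j$. The function $\Phi_2^{1/2}$ is convex. So is $\Phi_3^{1/3}$, being the $\ell^3$ norm of the nonnegative convex functions $b_j^{1/3}y_+^{j/3}$. Since $\mathbb E_\Pi\beta'\tilde\beta\ge t$, two applications of Lemma A.2 give

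$$\Phi(t)\le C(x+2)\log(2+b_2).$$

The event $\{\beta'\tilde\beta\le-t\}$ is treated likewise, using the pair $(\beta,-\tilde\beta)$. Hence

$$\mathbb P\left(|\beta'\tilde\beta|\ge t\right)\le2e^2\exp\left\{-\frac{\Phi(t)}{C\log(2+b_2)}\right\}.$$

Integrating this bound gives (2.5) with $C_0=16C$. ■

The next lemma is a duality between covers and spread measures, of the kind used by Talagrand (2010).

**Lemma A.3** *Write $\Gamma=\Gamma(B,g)$. Say that a probability $\mu$ on $B$ is $N$-spread if $\int e^{ND_\beta(u)}\,d\mu(\beta)\le4$ for all $u\in\mathbb S^q$. (i) Some finitely supported $\mu$ is $\Gamma/4$-spread. (ii) If some $\mu$ is $N$-spread, then $\Gamma\ge N/2$.*

**Proof.** (i) By (1.2), for every $\nu$ there is $\beta\in B$ such that $\nu\{D_\beta\ge d\}\le e^{1-\Gamma d/2}$ for all $d>0$. Then $\int e^{\Gamma D_\beta/4}\,d\nu\le1+e$. The map $(\mu,\nu)\mapsto\iint e^{\Gamma D_\beta(u)/4}\,d\mu\,d\nu$ is affine in each argument. It is weakly continuous in $\nu$, which ranges over a compact convex set. By the minimax theorem of Fan (1953), the infimum over finitely supported $\mu$ and the supremum over $\nu$ can be exchanged. Their common value is at most $1+e<4$.

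(ii) For every $\nu$, Fubini's theorem gives $\beta\in B$ with $\int e^{ND_\beta}\,d\nu\le4$. By Markov's inequality, for all $d>0$,

$$1+\log\left(1/\nu\{D_\beta\ge d\}\right)\ge\max(1,\,1+Nd-\log4)\ge Nd/2 .\qquad\blacksquare$$

**Proof of Theorem 2.2.** *Lower bound.* Under $P_0$, let $Y$ be a uniform sign independent of $X$. Under $P_\beta$, let $\mathbb P(Y=y|X)=(1+yg(X'\beta))/2$ for $y=\pm1$. These laws belong to $H_0$ and $H_1(B,g)$, respectively. For a probability $\mu$ on $B$, the chi-square divergence of $\int P_\beta^{\otimes n}d\mu$ from $P_0^{\otimes n}$ satisfies

$$1+\chi^2=\mathbb E\left(1+\xi(\beta'\tilde\beta)\right)^n\le\mathbb E\exp\left\{n\,\xi(|\beta'\tilde\beta|)\right\}, \tag{A.9}$$

where $\beta$ and $\tilde\beta$ are i.i.d. with law $\mu$. The two error probabilities of any test add up to at least $1-\frac12\sqrt{\chi^2}$.

Take $\mu$ from Lemma A.3(i), and apply Theorem 2.1 with $\Phi=\Gamma\xi/4$. If $n\le c\Gamma/\log(2+c_2^2\Gamma)$ and $4C_0c\le1$, Jensen's inequality bounds (A.9) by $2^{4C_0c}$. For $c$ small, the sum of the errors then exceeds $2\alpha$.

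With standard normal errors, the term $1+\xi(\beta'\tilde\beta)$ is replaced by the mean over $X$ of $\exp\{g(X'\beta)g(X'\tilde\beta)\}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, this is at most $1+\xi(\beta'\tilde\beta)+\mathbb Eg^4(Z)$. The bound is thus multiplied by $\exp\{n\mathbb Eg^4(Z)\}\le e^{2c}$, and the conclusion is unchanged.

*Upper bound.* We record two facts. First, for $u\in\mathbb S^q$, let $Z=X'u$ and $b=\theta'u$. The variable $X'\theta-bZ$ is centered, independent of $Z$, and has variance at most one. Under Assumption D, therefore,

$$\mathbb E(Y|Z)=\theta_0+bZ+\mathbb E(\delta(X)|Z),\qquad\mathbb E\left[(Y-\theta_0-bZ)^2\,\middle|\,Z\right]\le5 . \tag{A.10}$$

Second, suppose each of $m$ independent variables leaves a given interval with probability at most $1/8$. Then their median leaves it with probability at most $e^{-m/4}$, by Hoeffding's (1963) inequality.

Choose $\nu$ attaining (1.2) within a factor two. We may take it symmetric under $u\mapsto-u$. Draw $u_1,u_2,\ldots$ from $\nu$, and let $m_l=\lceil8\log((l+1)/\alpha)\rceil$ and $d_l=C_1m_l/n$, where $C_1\ge4$ is a large universal constant. For each $l$ with $d_l\le\xi(1)$, define $t_l\in(0,1]$ by $\xi(t_l^2)=d_l$, and set

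$$\psi_l(z)=\mathbb E\,g\left(t_lz+\sqrt{1-t_l^2}\,Z\right)=\sum_{j\ge2}c_jt_l^jh_j(z).$$

Then $|\psi_l|\le1$, $\mathbb E\psi_l^2(Z)=d_l$, and $\psi_l$ is orthogonal to affine functions.

Condition on the directions, and form $m_l$ blocks of size $2r$, where $r=\lfloor n/(2m_l)\rfloor\ge C_1/(4d_l)$. In each block, let $\hat\theta_0$ and $\hat b$ be the averages of $Y_i$ and $Y_iX_i'u_l$ over the first half. Their mean squared errors are at most $C/r$. Let $W$ be the average of $(Y_i-\hat\theta_0-\hat bX_i'u_l)\psi_l(X_i'u_l)$ over the second half. Given the first half, $W$ has mean zero under $H_0$ and mean $\xi(t_l\,u_l'\beta)$ under the alternative. By (A.10) and $|\psi_l|\le1$,

$$\operatorname{Var}(W)\le10d_l/r+C/r^2\le d_l^2/32$$

for $C_1$ large. So $|W-\mathbb EW|<d_l/2$ with probability at least $7/8$. Reject if, for some $l$, the median of the $m_l$ values of $W$ exceeds $d_l/2$. The level is at most $\sum_l\alpha^2/(l+1)^2\le\alpha$.

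Now let $\beta\in B$. There is $t$ such that $p=\nu\{|u'\beta|\ge t\}$ satisfies $1+\log(1/p)\le3\Gamma\xi(t^2)$. With probability at least $1-\alpha/2$, some $l\le\lceil2p^{-1}\log(2/\alpha)\rceil$ has $u_l'\beta\ge t$. For this $l$, we have $m_l\le C(1+\log(1/p))\le3C\Gamma\xi(t^2)$. If $n\ge3CC_1\Gamma$, it follows that $t_l$ is defined and $t_l\le t$, so that $\mathbb EW\ge d_l$. The $l$-th check then fails to reject with probability at most $\alpha^2/4$. ■

**Proof of Proposition 2.3.** Split the coordinates into blocks of sizes $4^s$, $s=1,\ldots,R$, and let $w=\sum_s2^s$. Then $w^2\asymp q$ and $R\asymp\log q$. Let $B$ consist of the vectors whose $s$-th block has squared norm $2^s/w$ for each $s$. Under $\mu$, let the blocks be independent and uniform on their spheres.

Fix $u\in\mathbb S^q$ and $x\ge1$. The blocks with $4^s\le x$ contribute at most $(2\sqrt x/w)^{1/2}$ to $|u'\beta|$. A uniform unit vector $\omega$ in $\mathbb R^d$ satisfies $\mathbb Ee^{v'\omega}\le e^{\|v\|^2/(2d)}$. The contribution of the other blocks is thus sub-Gaussian with variance factor $1/(w\sqrt x)$, and it exceeds the same bound with probability at most $2e^{-x}$. Hence

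$$\mu\left\{(u'\beta)^4>64x/w^2\right\}\le2e^{-x}.$$

Since $D_\beta(u)\le(u'\beta)^4$, the law $\mu$ is $cw^2$-spread. Lemma A.3(ii) gives $\Gamma\ge cq$, while $\Gamma\le Cq/c_2^2$ always holds.

Let $Q(x)=\sum_s2^{-s}\sum_{i\in\text{block }s}h_2(x_i)$. Then $\mathbb EQ^2(X)=R$ and $\mathbb EQ^4(X)\le CR^2$, so that $\mathbb E[Y^2Q^2(X)]\le CR$. The mean of $YQ(X)$ is zero under $H_0$ and $c_2R/w$ under $H_1(B,g)$. Chebyshev's inequality for the sample mean gives $n^*\le Cw^2/(c_2^2R)$. The matching lower bound is (1.3). ■

**Proof of Theorem 2.4.** (i) Condition on the directions, and let $e_j(u)=\mathbb E[\delta(X)h_j(X'u)]$. By (A.10), $Yh_j(X'u)$ has mean $e_j(u)$. Since $\mathbb E[Z^2h_j^2(Z)]=2j+1$, its second moment is at most $2(2j+2)+10\le11j$. By Chebyshev's inequality, a block average differs from $e_j(u_l)$ by more than $14\sqrt{jm_{jl}/n}$ with probability at most $22/196<1/8$. Hence

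$$|T_{jl}-e_j(u_l)|\le14\sqrt{jm_{jl}/n}\quad\text{for all }(j,l), \tag{A.11}$$

except with probability at most $\sum_{j\ge2,\,l\ge1}\alpha^2j^{-2}(l+1)^{-2}\le\alpha/2$. When (A.11) holds, each flagged direction has $e_j(u_l)\ne0$ for some $j\ge2$.

(ii) Here $e_j(u)=c_j(u'\beta)^j$. There is $t$ such that $p=\nu_j\{|u'\beta|\ge t\}$ satisfies $1+\log(1/p)\le3\gamma_j(B)t^{2j}$. With probability at least $1-\alpha/2$, some $l\le\lceil j(j+1)p^{-1}\log(2/\alpha)\rceil$ has $|u_l'\beta|\ge t$. For this $l$, we have $m_{jl}\le C(\log j)\gamma_j(B)t^{2j}$. The condition on $n$ then ensures $nc_j^2t^{2j}>784\,jm_{jl}$. So $m_{jl}\le n$, and (A.11) forces rejection.

(iii) Define $e_j$ from $\delta_0$. The multivariate Hermite expansion of $\delta_0$ has a nonzero component of some degree $j\ge2$. Then $e_j$ is the restriction to $\mathbb S^q$ of a nonzero homogeneous polynomial, so it vanishes only on a $\sigma$-null set. Almost surely, $e_j(u_l)\ne0$ for some $l$. For that fixed pair, $T_{jl}=r_ne_j(u_l)+O_{\mathbb P}(n^{-1/2})$, while the threshold is $O(n^{-1/2})$. Dominated convergence over the directions concludes the proof. ■

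**Proof of Corollary 2.5.** Each link in the class has $c_j^2\ge\rho^2/k$ for some $j\le k$, and $\gamma_j(B)\le\gamma_k(B)$. The upper bound thus follows from Theorem 2.4.

For the lower bound, let $\varphi$ be the standard normal density, and let $\zeta\ge0$ be smooth, nonzero and compactly supported. The function $\zeta^{(k)}/\varphi$ is bounded, and integration by parts shows that it has order exactly $k$. Rescale it so that $c_k=\rho$. The result satisfies Assumption G for $\rho\le\rho_k$, and its $\xi(1)$ is a constant multiple of $\rho^2$. Apply Theorem 2.2 and (2.6). ■

**Proof of Corollary 3.1.** By (1.3), $n^*(B_q,g)$ is bounded if and only if $\Gamma(B_q,g)$ is. If the subspaces exist, taking $\nu$ uniform on a $1/2$-net of the unit sphere of $E_q$ and $t=a/2$ bounds $\Gamma$.

Conversely, suppose $\Gamma(B_q,g)<N$. Since $\xi(t^2)\le t^4$, there is $\nu$ such that each $\beta\in B_q$ has some $t$ with $t^4\ge1/N$ and $\nu\{|u'\beta|\ge t\}\ge e^{-N}$. The matrix $M=\int uu'\,d\nu$ has trace one, and $\beta'M\beta\ge\eta:=N^{-1/2}e^{-N}$ on $B_q$. Let $E_q$ be spanned by its eigenvectors with eigenvalue at least $\eta/2$. Then $\dim E_q\le2/\eta$, and the projection of each $\beta\in B_q$ has squared norm at least $\eta/2$. ■

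**Proof of Theorem 3.2.** By Theorem 2.2 and (2.6), $\rho^2n^*(B,\rho g)\le C\gamma_k(B)$. Let $\|T\|_{\psi_k}=\inf\{a>0:\mathbb E\exp(|T/a|^k)\le2\}$, which is a norm. Since $\xi(|t|)\le|t|^k$, (A.9) and Jensen's inequality give

$$\rho^2n^*(B,\rho g)\ge c\,\|\beta'\tilde\beta\|_{\psi_k}^{-k}$$

for i.i.d. vectors with any law on $B$. In each case it therefore suffices to bound $\gamma_k(B)$ from above and to exhibit a suitable law. The right-hand side is always bounded below by a constant, so we may assume $q$ large.

(i) A $1/4$-net of $\mathbb S^q$ with at most $9^q$ points gives $\gamma_k(B)\le Cq$. The uniform law satisfies $\mathbb E\exp\{cq(\beta'\tilde\beta)^2\}\le2$, and hence $\|\beta'\tilde\beta\|_{\psi_k}\le Cq^{-1/k}$.

(ii) For the upper bound, use either (i) or the point mass at $u_0$. For the lower bound, take $\beta=au_0+\sqrt{1-a^2}\,\omega$, with $\omega$ uniform on the unit sphere orthogonal to $u_0$. Then $\|\beta'\tilde\beta\|_{\psi_k}\le C(a^2+q^{-1/k})$.

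(iii) First let $r=0$. Put $\lambda=(q\log q)^{k/(k+1)}$ and $s=\lceil(q^k/\log q)^{1/(k+1)}\rceil$, so that

$$(q/s)^k\asymp s\log(q/s)\asymp\lambda .$$

Let $\nu$ put mass $1/2$ on $u_0=q^{-1/2}(1,\ldots,1)'$. Spread the remaining mass evenly on a $1/4$-net of the $s$-sparse unit vectors, with at most $(9eq/s)^s$ points. If $\|\beta\|_1^2\ge s/2$, then $(u_0'\beta)^2\ge s/(2q)$. Otherwise, the coordinates outside the $s$ largest have squared norm at most $\|\beta\|_1^2/s<1/2$, and some point of the net has $u'\beta\ge1/4$. Hence $\gamma_k(B)\le C\lambda$.

For the lower bound, let $\beta$ be the normalized indicator of a uniform $s$-subset $U$ of the coordinates. Then $T=\beta'\tilde\beta=|U\cap\tilde U|/s$. With $p=s/q$, the Chernoff bound for sampling without replacement (Hoeffding, 1963) gives $\mathbb P(T\ge y)\le(ep/y)^{sy}$ for $y\ge p$. The function $y^{-1}\log(y/(ep))$ decreases on $[e^2p,1]$. On this interval, therefore,

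$$\mathbb P(T\ge y)\le\exp\{-sy^2\log(1/(ep))\}\le\exp\{-c\lambda y^k\}.$$

It follows that $\|T\|_{\psi_k}\le C(p+\lambda^{-1/k})\le C\lambda^{-1/k}$.

For general $r$, the set $B$ contains both the set just treated and the unit sphere of $\mathbb R^r$, which gives the lower bound. For the upper bound, either the first $r$ coordinates or the others carry half of the squared norm. Mix with equal weights the measures built above for these two groups.

(iv) Let $R=\lfloor\log_2q\rfloor+1$. Let $P$ be the projection that averages the coordinates within each block $[2^i,2^{i+1})\cap[1,q]$, $0\le i<R$. By monotonicity, the squared norm of $\beta$ on block $i+1$ is at most twice that of $P\beta$ on block $i$. So $\|P\beta\|^2\ge1/3$. As $P\beta$ has nonnegative coordinates in a fixed orthonormal system of $R$ vectors, part (iii) in dimension $R$ gives the upper bound.

For the lower bound, let $v_i$ be the normalized indicator of $\{1,\ldots,2^i\}$, so that $v_i'v_l=2^{-|i-l|/2}$. Take $s$, $U\subset\{0,\ldots,R-1\}$ and $T$ as in (iii) in dimension $R$. Let $\beta\in B$ be proportional to $\sum_{i\in U}v_i$. This sum has squared norm at least $s$, so

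$$0\le\beta'\tilde\beta\le\sum_{d\in\mathbb Z}2^{-|d|/2}\,\frac{|U\cap(\tilde U+d)|}{s}.$$

Each ratio is stochastically dominated by $T$. The triangle inequality gives $\|\beta'\tilde\beta\|_{\psi_k}\le C(R\log R)^{-1/(k+1)}$, as required. ■
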